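\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}

\title{Event-Triggered Nash Equilibrium Seeking with $O(t/\ln t)$ Broadcasts in Almost Every Strongly Monotone Lipschitz Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many broadcasts $N$ players need in order to approach a Nash equilibrium (NE) exponentially fast. The players have scalar constrained actions and communicate over a strongly connected digraph. The pseudo-gradient is strongly monotone and Lipschitz, but need not be differentiable. We give a stochastic event-triggered algorithm with packets of $O(N^2)$ real numbers, a prescribed minimum inter-event time, and a single step-size condition that does not involve the graph. It converges exponentially in every such game. If the costs are twice continuously differentiable, it attains any prescribed rate $\eta$ while its communication rate tends to zero. With no extra smoothness, and for almost every value of the linear coefficients of the costs, it attains the rate $\eta$ with at most $(2\nu+o(1))\eta t/\ln t$ broadcasts up to time $t$, almost surely. Here the broadcast order is adapted to the graph, and $\nu\in[N-1,2N-2]$ is a computable graph constant. No algorithm that makes $t^{1+o(1)}$ gradient evaluations can guarantee a constant below $2\nu$, whatever its packets and triggering law. The order $t/\ln t$ remains optimal under any polynomial evaluation budget.
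\end{abstract}

\section{Introduction}

Resource-sharing problems such as spectrum access \cite{niyato} are non-cooperative games in which each player can talk to only a few others. Distributed NE seeking algorithms let the players estimate the actions that they cannot observe. For strongly monotone games, exponential convergence is available in continuous time \cite{ye} and in discrete time \cite{tsn,bg}.

Event triggering reduces the transmissions of these algorithms. Building on the stochastic triggers of \cite{tsang}, Huo et al.\ \cite{huo} considered twice continuously differentiable costs with a Lipschitz and strongly monotone pseudo-gradient on a strongly connected digraph. Their main theorem gives exponential convergence to the exact NE under graph-dependent conditions on three parameters, and they also exclude Zeno behavior. They compare communication rates by simulation, and leave the trade-off between communication and convergence as an open problem. Other works combine triggering with compression \cite{chen23}, treat merely monotone games \cite{ding}, or reduce the bits per transmission \cite{chen21,ren}. To our knowledge, the best available bound on the number of broadcasts for the class of \cite{huo} is linear in the time $t$. For accuracy $\epsilon$, this means order $\ln(1/\epsilon)$.

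More smoothness is known to help. For unconstrained optimization with a Lipschitz Hessian, Zhang, You and Ba\c{s}ar \cite{zyb} flood local derivatives through the network and need only $O(\ln\ln(1/\epsilon))$ Newton steps. Such bounds rest on a modulus of continuity for the Jacobian. The assumptions of \cite{huo} prescribe none, and a Lipschitz pseudo-gradient may have no Jacobian at the NE.

We use instead a theorem of Dorronsoro \cite{dor}. Around almost every point, the relative errors of the best affine approximations of a Lipschitz function at dyadic scales are square summable. The $k$th scale visited by an algorithm therefore has relative error at most $k^{-1/2}$ for most $k$, and $k$ secant steps gain about $\frac12k\ln k$ in logarithmic accuracy. We turn this observation into an algorithm and show that it cannot be improved. Our contributions are as follows.
\begin{itemize}
\item[1)] We combine the stochastic triggering law of \cite{huo} with a new estimator and a new triggering function. Under the assumptions of \cite{huo} on the game, any rate $\eta$ and any minimum inter-event time can be prescribed together, and the communication rate tends to zero. Exponential convergence persists when the pseudo-gradient is only Lipschitz and strongly monotone (Theorem~\ref{thm:up}(i),(ii)).
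\item[2)] For every game in this larger class and almost every vector of linear cost coefficients, $(2\nu(\G)+o(1))\eta t/\ln t$ broadcasts almost surely suffice with the best broadcast order (Theorem~\ref{thm:up}(iii)).
\item[3)] On every strongly connected digraph we prove a matching lower bound, already for twice continuously differentiable costs. It covers randomized algorithms with unlimited packets and exact timing, provided that they make $t^{1+o(1)}$ gradient evaluations (Theorem~\ref{thm:low}).
\end{itemize}

Section~\ref{sec:pre} collects the tools and Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} presents the algorithm and both bounds. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

\emph{Notations}: $\|\cdot\|$ is the Euclidean norm, $\one$ is the all-ones vector, and $\mathbf e_l$ is the $l$th unit vector. $P(\cdot)$ denotes probability. The letter $C$ stands for finite constants that may change from line to line. A set $S$ of positive integers is \emph{sparse} if $\sum_{k\in S}1/k<\infty$. By Kronecker's lemma, a sparse set has $o(n)$ elements below $n$.

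\section{Preliminaries}\label{sec:pre}

\subsection{Game theory}
Player $i\in\V=\{1,\dots,N\}$, $N\ge2$, chooses $x_i$ in a nonempty closed interval $\X_i$. Its cost $f_i:\R^N\to\R$ is convex and differentiable in $x_i$. Put $\X=\prod_i\X_i$, $F_i=\partial f_i/\partial x_i$ and $F=(F_1,\dots,F_N)^T$. A point $\bx^*\in\X$ is an NE if and only if $F(\bx^*)^T(\bx-\bx^*)\ge0$ for all $\bx\in\X$.

\subsection{Graph theory}
The digraph $\G$ on $\V$ is strongly connected, and a broadcast reaches all out-neighbors of its sender. We track the flow of information by labels, as in a network synchronizer \cite{awer}.

Player $i$ holds a set $H_i$ of \emph{labels} $(j,k)$ and a \emph{level} $\ell_i$. Initially $H_i=\{(i,0)\}$ and $\ell_i=0$. When $j$ broadcasts, each out-neighbor $i$ adds $H_j$ to $H_i$. Whenever $H_i$ contains $(j,\ell_i)$ for all $j$, player $i$ increases $\ell_i$ by one and creates the label $(i,\ell_i)$. By induction,
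\[
H_i=(\V\times\{0,\dots,\ell_i-1\})\cup(J_i\times\{\ell_i\}),\qquad i\in J_i\subsetneq\V .
\]
A receiver ends with at least the level of the sender. Since only $j$ creates the labels $(j,k)$, any two levels differ by at most one.

The \emph{state} $(\ell_i-\min_j\ell_j,J_i)_{i\in\V}$ thus takes finitely many values, and each broadcast is a transition between states. Consider the reachable simple cycles of states along which the least level increases. Let $\nu(\G)$ be the smallest ratio of the length of such a cycle to this increase. It is a cost of perpetual gossiping, in the spirit of \cite{lr}.

A \emph{word} is a sequence of broadcasting players. A \emph{schedule} $W$ is an eventually periodic word in which every player occurs infinitely often. Write $\lambda(n)$ for the least level after its first $n$ letters.

\begin{lem}\label{lem:graph}
\begin{itemize}
\item[(i)] There is $c_\G$ such that, after any word of length $n$, all levels are at most $n/\nu(\G)+c_\G$.
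\item[(ii)] Every schedule has constants $\nu_W,c_W$ with $|\lambda(n)-n/\nu_W|\le c_W$. Some schedule has $\nu_W=\nu(\G)$. The schedule $1,\dots,N,1,\dots,N,\dots$ has $\nu_W\le N(N-1)$.
\item[(iii)] $N-1\le\nu(\G)\le2N-2$, and $\nu(\G)=N-1$ if $\G$ has a directed Hamiltonian cycle.
\end{itemize}
\end{lem}
\begin{proof}
A letter raises the least level by at most one, because the sender keeps its level. A walk through the states splits into simple cycles and one simple path. This gives (i).

Under a schedule, every label eventually reaches everyone, so $\lambda(n)\to\infty$. The states are eventually periodic, which gives $\nu_W$ and $c_W$. Walking to a minimizing cycle and repeating it gives $\nu_W=\nu(\G)$. Every player occurs in that cycle, since the levels grow. Under the cyclic schedule, each existing label reaches everyone within $N-1$ periods. This proves (ii).

Before any player reaches level $k+1$, at least $N-1$ players must broadcast at level $k$. Hence $\nu(\G)\ge N-1$. Now let some player, the root, have level at least $k$. Let the non-leaf nodes of a spanning out-tree broadcast from the root down, and then the non-root nodes of a spanning in-tree from the leaves up. These at most $2N-2$ letters bring the root to level at least $k+1$. On a Hamiltonian cycle, $N-1$ consecutive broadcasts starting at the root do the same for the next player on the cycle. Repeating these words and using (i) proves (iii).
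\end{proof}

By (ii), we can fix an integer $n_W$ such that $\lambda(n+n_W)\ge\lambda(n)+1$ for all $n$.

\subsection{Projection operator}
Let $\mathbb P_{\X}$ be the Euclidean projection onto $\X$. Suppose that $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and that $0<\alpha<2\mu/L^2$. Then $\T(\bx)=\mathbb P_\X(\bx-\alpha F(\bx))$ is a contraction with factor $q=(1-2\alpha\mu+\alpha^2L^2)^{1/2}<1$, and its fixed point is the unique NE \cite{fp}. The residual $r(\bx)=\|\bx-\T(\bx)\|$ therefore satisfies
\begin{equation}\label{eq:res}
(1-q)\|\bx-\bx^*\|\le r(\bx)\le2\|\bx-\bx^*\|,\qquad r(\T(\bx))\le q\,r(\bx).
\end{equation}

\subsection{Lipschitz functions}
For $g:\R^d\to\R$, define
\[
\beta_g(\bx,h)^2=\min_{\mathbf a\in\R^d}\;h^{-d-2}\int_{[-h,h]^d}|g(\bx+\by)-g(\bx)-\mathbf a^T\by|^2\,d\by .
\]
The next lemma is a form of Dorronsoro's theorem \cite{dor}. We include its short Fourier proof.

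\begin{lem}\label{lem:dor}
If $g$ is Lipschitz, then $\sum_{n\ge0}\beta_g(\bx,2^{-n})^2<\infty$ for almost every $\bx$.
\end{lem}
\begin{proof}
The claim is local, so we may multiply $g$ by a smooth cutoff and assume compact support. Let $\mathbf a_h$ be the vector field with Fourier transform $\mathrm i\omega\hat g(\omega)1_{\{h\|\omega\|\le1\}}$. For $\by\in[-h,h]^d$,
\[
\big|e^{\mathrm i\omega^T\by}-1-\mathrm i\omega^T\by\,1_{\{h\|\omega\|\le1\}}\big|\le C\min\{h^2\|\omega\|^2,1\}.
\]
Taking $\mathbf a=\mathbf a_h(\bx)$ and using Plancherel's theorem gives
\[
\int\beta_g(\bx,h)^2d\bx\le C\int\min\{h^2\|\omega\|^4,h^{-2}\}\,|\hat g(\omega)|^2d\omega .
\]
The sum of the minimum over $h=2^{-n}$ is at most $C\|\omega\|^2$. Hence the integral of the series is at most $C\int\|\nabla g\|^2<\infty$.
\end{proof}

\section{Problem Formulation}\label{sec:prob}

For $\bb\in\R^N$, player $i$ solves
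\begin{equation}\label{eq:game}
\min_{x_i\in\X_i}\;f_i(x_i,\bx_{-i})+b_ix_i .
\end{equation}
The coefficient $b_i$ may be a unit price or a unit revenue. The pseudo-gradient of \eqref{eq:game} is $F+\bb$, and $\bx^*$ denotes its NE.

\begin{assum}\label{as:lip}
$\|F(\bx)-F(\by)\|\le L\|\bx-\by\|$ for all $\bx,\by\in\R^N$.
\end{assum}
\begin{assum}\label{as:mon}
For some $\mu>0$, $(F(\bx)-F(\by))^T(\bx-\by)\ge\mu\|\bx-\by\|^2$ for all $\bx,\by\in\R^N$.
\end{assum}

Player $i$ has an action $x_i(t)$ and an estimate $\by_i(t)\in\R^N$ of the action profile, with $y_{ii}(0)=x_i(0)\in\X_i$. Let $K(t)$ be the total number of broadcasts in $[0,t]$, and let $\Gamma(t)=K(t)/(Nt)$ be the average communication rate. Given $\eta>0$, we want $\|\bx(t)-\bx^*\|=O(e^{-\eta t})$ with $K(t)$ growing as slowly as possible.

\begin{rem}
These are the assumptions of \cite{huo}, without the requirement that $f_i$ be twice continuously differentiable. Below, ``almost every'' refers to Lebesgue measure in $\bb$, with $F$ fixed and arbitrary. Genericity under linear perturbations is a classical notion in optimization \cite{sr,dil}. Average-case gains over bisection are also known for scalar equations under Gaussian priors on the function \cite{nrw}. Our upper bound needs no prior on $F$.
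\end{rem}

The lower bound concerns the following class.

\begin{defn}\label{def:alg}
In an \emph{oracle algorithm}, all players may know $\G$, $\bb$ and a common random seed that is independent of the game. Player $i$ performs two kinds of operations. A \emph{query} at $\bx$ returns $F_i(\bx)$ and, if it exists, $\nabla F_i(\bx)$. A \emph{broadcast} delivers an arbitrary packet to the out-neighbors. The \emph{history} of a player lists its operations, their answers and its received packets, all with their times. The kind, time and content of its next operation are measurable functions of its history, $\bb$ and the seed. They are recomputed whenever a packet arrives. The action $x_i(t)$ is a measurable function of the same data and $t$. Simultaneous operations are ordered by a fixed rule, and finitely many operations occur in bounded time. $Q(t)$ denotes the total number of queries in $[0,t]$.
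\end{defn}

Any fixed-step discretization of a static, dynamic or stochastic event-triggered gradient scheme belongs to this class, with $Q(t)=O(t)$. Idealized dynamics that evaluate gradients at a continuum of times do not.

\section{Main Results}\label{sec:main}

In Sections~\ref{sec:law}--\ref{sec:zeno} we absorb $\bb$ into $F$, except where $\bb$ is varied explicitly.

\subsection{Proposed Stochastic Event-Triggering Law}\label{sec:law}

\emph{Records.} Each label $(j,k)$ carries a record that player $j$ creates on reaching level $k$. Record $(j,0)$ consists of $x_j(0)$ and the endpoints of $\X_j$. Put
\[
\bw_1=\bu_1=\bx(0),\quad h_1=1,\quad I_1=\V,\quad \rho_{-1}=\rho_0=\rho_1=\infty .
\]
At level $k\ge1$, a player knows a safe point $\bw_k\in\X$, a trial point $\bu_k\in\X$, a scale $h_k>0$ and a set $I_k$ of free coordinates. Let
\[
\A_k=\{\bx\in\R^N: x_i=w_{k,i}\text{ for } i\notin I_k\}.
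\]
Record $(j,k)$ contains $F_j(\bw_k)$ and $F_j(\bu_k)$. If $j\in I_k$, it also contains the affine function $m_{jk}$ on $\A_k$ that interpolates $F_j$ at the points
\begin{equation}\label{eq:pts}
\bp^0=\mathbb P_{\A_k}(\bu_k)+h_k\sum_{l\in I_k}U_l\mathbf e_l,\qquad \bp^l=\bp^0+h_k\mathbf e_l,\quad l\in I_k .
\end{equation}
The $U_l$ are independent and uniform on $[0,1]$, and player $j$ draws them afresh at each level.

\emph{Step $k$.} A player that holds all records of level $k\ge1$ lets $\bz_{k+1}$ be whichever of $\bw_k$ and $\bu_k$ has the smaller residual, choosing $\bw_k$ in a tie. It sets
\begin{equation}\label{eq:step}
\begin{gathered}
\bw_{k+1}=\T(\bz_{k+1}),\qquad \rho_{k+1}=\max\{r(\bz_{k+1}),h_k\},\\
I_{k+1}=\{i:|F_i(\bz_{k+1})|\le\sqrt{\rho_{k+1}}\}.
\end{gathered}
\end{equation}
Step $k$ is \emph{accepted} if $r(\bu_k)\le h_k$, and \emph{rejected} otherwise.
\begin{itemize}
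\item If it is rejected, then $\bu_{k+1}=\bz_{k+1}$ and $h_{k+1}=\rho_{k+1}$.
\item If it is accepted, then $h_{k+1}=h_k/\sqrt{k+1}$. If the linear part of $M_k=(m_{jk})_{j\in I_k}$ has a positive definite symmetric part, $\bu_{k+1}$ is the unique $\bu\in\X\cap\A_k$ such that
\begin{equation}\label{eq:vi}
\sum_{j\in I_k}m_{jk}(\bu)(x_j-u_j)\ge0\quad\text{for all }\bx\in\X\cap\A_k .
\end{equation}
Otherwise $\bu_{k+1}=\bz_{k+1}$. For $I_k=\emptyset$, the definiteness condition is void.
\end{itemize}
All players compute the same sequences. Problem \eqref{eq:vi} is a secant version of the Josephy--Newton step \cite{fp}, and the square-root test in \eqref{eq:step} follows \cite{ffk}.

\emph{Actions.} Player $i$ keeps its initial estimate while $\ell_i<2$. Afterwards $\by_i=\bz_{\ell_i}$. Its action obeys
\begin{equation}\label{eq:act}
\dot x_i=2\eta\,(y_{ii}-x_i).
\end{equation}

\emph{Trigger.} Fix a schedule $W$ and a period $\tau>0$. Player $i$ reads $W$ letter by letter. At the letter of an in-neighbor, it waits for the next unread packet of that neighbor and processes it. It skips the letters of all other players. At its own letter, it waits for a tick $t\in\tau\mathbb N$ at which
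\begin{equation}\label{eq:trig}
\xi_i(t)>\kappa\exp\big(-c_i\,\rho_{\ell_i-1}/\delta(t)\big),\qquad\delta(t)=e^{-\eta t},
\end{equation}
and then broadcasts. Here $\kappa>1$, $c_i>0$, and $\xi_i(t)\in(a,1)$ is any random process, with $0<a<1$. Packets are delivered and processed at once, and a player broadcasts at most once per tick.

The law \eqref{eq:trig} has the form used in \cite{tsang,huo}. Its triggering function $\rho_{\ell_i-1}$ certifies the oldest estimate that another player may still be using.

A packet contains the sender's records of levels $\ell_i-1$ and $\ell_i$, with the header $(\ell_i\bmod3,J_i)$. Packets are processed in the order of $W$, so the labels evolve as if the letters were executed one at a time. In that execution the receiver already holds all older records. A packet has fewer than $2N(N+3)$ real entries, and a player makes at most $N+3$ queries per level. Thus this is an oracle algorithm with $Q(t)=O(t)$.

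\subsection{Convergence Analysis}

\begin{thm}\label{thm:up}
Let Assumptions~\ref{as:lip} and~\ref{as:mon} hold, let $\G$ be strongly connected, and let $0<\alpha<2\mu/L^2$. Choose any $\eta,\tau>0$ and any schedule $W$. Put $\bar q=\max\{q,2^{-1/2}\}$. The algorithm \eqref{eq:pts}--\eqref{eq:trig} keeps $\bx(t)\in\X$ and has the following properties.
\begin{itemize}
\item[(i)] For every $\bb$ there is a constant $C$ such that, for every realization,
\begin{equation}\label{eq:exp}
\|\bx(t)-\bx^*\|+\max_i\|\by_i(t)-\bx^*\|\le Ce^{-\eta' t},\qquad t\ge0,
\end{equation}
with $\eta'=\min\{\eta,\ \ln(1/\bar q)/(2n_W\tau)\}$.
\item[(ii)] If $F$ is differentiable at $\bx^*$, then \eqref{eq:exp} holds with $\eta'=\eta$, and $\Gamma(t)\to0$ uniformly over realizations. This covers every $\bb$ when the costs are twice continuously differentiable.
\item[(iii)] Without any differentiability assumption on $F$, the conclusions of (ii) hold for almost every $\bb$, and almost surely
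\[
\limsup_{t\to\infty}\frac{K(t)\ln t}{t}\le2\nu_W\eta .
\]
A suitable schedule has $\nu_W=\nu(\G)$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: Contraction for every realization.}
By \eqref{eq:res}, $r(\bz_{k+2})\le r(\bw_{k+1})\le q\rho_{k+1}$. Also $h_{k+1}\le\rho_{k+1}$ in both branches. Hence $\rho_k$ is nonincreasing. With $c_0=1/(1-q)$, we have $\|\bz_k-\bx^*\|\le c_0\rho_k$ for $k\ge2$.

A rejected step $k$ is followed by an accepted one, because $r(\bu_{k+1})=r(\bz_{k+1})\le h_{k+1}$. For an accepted step $k$, we have $\rho_{k+1}=h_k$. Put $e_k=r(\bu_{k+1})/h_k$. Then
\begin{equation}\label{eq:acc}
\rho_{k+2}\le\max\big\{(k+1)^{-1/2},\ \min\{q,e_k\}\big\}\,\rho_{k+1},
\end{equation}
and step $k+1$ is accepted if and only if $e_k\le(k+1)^{-1/2}$. One of any two consecutive steps is accepted, so
\begin{equation}\label{eq:lin}
\rho_{k+2}\le\bar q\rho_k,\qquad k\ge2 .
\end{equation}
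For accepted steps $k<k'$, we also obtain $h_{k'}=\rho_{k'+1}\le\bar qh_k$.

\emph{Step 2: Local behavior.}
Let $I=\{i:F_i(\bx^*)=0\}$ and $\A=\{\bx:x_i=x_i^*\text{ for }i\notin I\}$. We identify $\A$ with $\R^I$ and consider two conditions.
\begin{itemize}
\item[(R1)] For $j\in I$, the restriction $F_j|_\A$ is differentiable at $\bx^*$.
\item[(R2)] For $j\in I$, $\sum_{n\ge0}\beta_{F_j|_\A}(\bx^*,2^{-n})^2<\infty$.
\end{itemize}
By \eqref{eq:lin}, $\rho_k\to0$ uniformly over realizations. In this step, ``for large $k$'' therefore means beyond a deterministic index.

For $i\in I$, we have $|F_i(\bz_k)|\le Lc_0\rho_k\le\sqrt{\rho_k}$ for large $k$. For $i\notin I$, we have $F_i(\bz_k)\to F_i(\bx^*)\ne0$. In that case $x_i^*$ is an endpoint of $\X_i$, and $x_i^*-\alpha F_i(\bx^*)$ lies strictly beyond it. Thus $w_{k,i}=x_i^*$ for large $k$. It follows that $I_k=I$ and $\A_k=\A$ for large $k$. If $I=\emptyset$, accepted steps then have $e_k=0$, and \eqref{eq:sup} and \eqref{eq:klogk} below follow from \eqref{eq:acc}. So let $I\ne\emptyset$.

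Consider an accepted step with $k$ large. Since $\|\bu_k-\bx^*\|\le c_0h_k$, each point in \eqref{eq:pts} lies in the cube of $\A$ with center $\bx^*$ and half-side $(c_0+2)h_k$. Let $A$ be any affine function on $\A$ with $A(\bx^*)=F_j(\bx^*)=0$. Then $m_{jk}-A$ interpolates $F_j-A$ on a right-angled simplex with legs $h_k$. Hence
\begin{equation}\label{eq:int}
|m_{jk}(\bx^*)|+h_k\|\nabla m_{jk}-\nabla A\|\le C\sum_{l\in I\cup\{0\}}|F_j(\bp^l)-A(\bp^l)| .
\end{equation}

Assume (R1), and take $A$ to be the linearization of $F_j|_\A$ at $\bx^*$. The right side of \eqref{eq:int} is then $o(h_k)$. So the linear part of $M_k$ tends to the Jacobian of $(F_j|_\A)_{j\in I}$, whose symmetric part has all eigenvalues at least $\mu$. For large $k$, $M_k$ is $(\mu/2)$-strongly monotone and $\bu_{k+1}$ solves \eqref{eq:vi}. Testing \eqref{eq:vi} at $\bx^*$ gives
\[
\tfrac\mu2\|\bu_{k+1}-\bx^*\|^2\le\|M_k(\bx^*)\|\,\|\bu_{k+1}-\bx^*\| .
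\]
With \eqref{eq:res}, this yields
\begin{equation}\label{eq:ek}
e_k\le\frac{4\|M_k(\bx^*)\|}{\mu h_k}.
\end{equation}
Thus $e_k\to0$ along the accepted steps, and \eqref{eq:acc} gives
\begin{equation}\label{eq:sup}
\rho_{k+2}/\rho_k\to0\quad\text{uniformly over realizations.}
\end{equation}

Assume also (R2). Let $\hat h_k$ be the least integer power of $2$ that is at least $(c_0+2)h_k$. The variables $\bu_k$ and $h_k$, and hence the acceptance of step $k$, are determined before the draws of level $k$. Given the earlier draws, each $\bp^l$ is uniform on a cube of side $h_k$ inside the cube with center $\bx^*$ and half-side $\hat h_k$. Use in \eqref{eq:int} the function $A$ that attains $\beta_{F_j|_\A}(\bx^*,\hat h_k)$. By \eqref{eq:ek}, an accepted step with $k$ large satisfies
\[
\mathbb E[e_k^2\mid\text{earlier draws}]\le C\sum_{j\in I}\beta_{F_j|_\A}(\bx^*,\hat h_k)^2 .
\]
The accepted scales decrease at least by the factor $\bar q$, so each power of $2$ occurs as $\hat h_k$ a bounded number of times. By (R2), the sum of $e_k^2$ over the accepted steps with $k$ large has finite expectation. It is therefore finite almost surely.

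Consequently, the set $S$ of accepted steps with $e_k^2>1/(k+1)$ is almost surely sparse. Apart from step $1$, every rejected step directly follows an element of $S$. So all but $o(n)$ of the steps $k\le n$ are accepted and lie outside $S$. For these, \eqref{eq:acc} gives $\rho_{k+2}\le\rho_{k+1}/\sqrt{k+1}$. Multiplying these inequalities, we obtain almost surely
\begin{equation}\label{eq:klogk}
\ln(1/\rho_n)\ge\tfrac12\ln n!-o(n\ln n)=\big(\tfrac12-o(1)\big)\,n\ln n .
\end{equation}

\emph{Step 3: (R1) and (R2) hold for almost every $\bb$.}
Here $F$ denotes the map before $\bb$ is added. There are at most $3^N$ possible subspaces $\A$, since each coordinate is either free or fixed at an endpoint. Fix one of them, with free set $I\neq\emptyset$. Let $Z\subset\A$ be the set of points at which differentiability or square summability fails for some $F_j|_\A$, $j\in I$. This set does not depend on $\bb$. It is null by Rademacher's theorem and Lemma~\ref{lem:dor}.

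If the NE for $\bb$ has the subspace $\A$ and lies in $Z$, then $(b_j)_{j\in I}=-(F_j(\bx^*))_{j\in I}$. This vector belongs to the image of $Z$ under a Lipschitz map from $\R^I$ to $\R^I$, which is a null set. Hence such $\bb$ form a null set in $\R^N$.

\emph{Step 4: Convergence in time.}
Put $\overline c=\max_i\ln(\kappa/a)/c_i$ and $\underline c=\min_i(\ln\kappa)/c_i$. Inequality \eqref{eq:trig} holds if $\rho_{\ell_i-1}\ge\overline c\,e^{-\eta t}$, and it fails if $\rho_{\ell_i-1}\le\underline c\,e^{-\eta t}$.

Let $n(t)$ be the length of the longest prefix of $W$ whose letters have all been broadcast by time $t$. Every player has passed these letters, so all levels are at least $\lambda(n(t))$. The owner of the next letter is waiting at it, with level at most $\lambda(n(t))+1$. Define
\[
\begin{gathered}
T_k=\inf\{t\ge0:\lambda(n(t))\ge k\},\qquad\Delta=n_W\tau,\\
S_k=\max\{0,\ \eta^{-1}\ln(\overline c/\rho_k)\}.
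\end{gathered}
\]
As long as $\lambda(n(t))=k$, the waiting player has $\rho_{\ell_i-1}\ge\rho_k$. It therefore broadcasts at the next tick once $t\ge S_k$. This gives $T_{k+1}\le\max\{T_k,S_k\}+\Delta$. Since $T_0=S_0=S_1=0$, we get $T_2\le2\Delta$ and
\[
T_{k+1}\le\max_{2\le j\le k}\{S_j+(k+3-j)\Delta\},\qquad k\ge2 .
\]

Suppose that $0<\eta'\le\eta$ and
\begin{equation}\label{eq:geo}
\rho_k\le Ce^{-\eta'\Delta(k-j)}\rho_j,\qquad k\ge j\ge2 .
\end{equation}
We have $e^{\eta'S_j}\le e^{\eta S_j}\le\max\{\rho_2,\overline c\}/\rho_j$. Hence $\rho_ke^{\eta'T_{k+1}}\le C$ for all $k\ge2$. For $T_k\le t<T_{k+1}$, this gives
\[
\|\by_i(t)-\bx^*\|\le c_0\rho_k\le Ce^{-\eta't}.
\]
The estimates are bounded on $[0,T_2)$, and $T_k\to\infty$ because each tick carries at most $N$ broadcasts. The filter \eqref{eq:act} has rate $2\eta>\eta'$, so it transfers the bound to $\bx(t)$. It keeps $x_i\in\X_i$ because $y_{ii}\in\X_i$. This proves \eqref{eq:exp}.

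By \eqref{eq:lin}, condition \eqref{eq:geo} always holds with the $\eta'$ of part (i). Under (R1), it holds with $\eta'=\eta$ by \eqref{eq:sup}.

\emph{Step 5: Counting broadcasts.}
Let $k(t)=\max\{k:\rho_k>\underline c\,e^{-\eta t}\}$. If letter $n$ is broadcast by time $t$, its sender has level at least $\lambda(n-1)$ and satisfies \eqref{eq:trig}. Thus $\lambda(n-1)\le k(t)+1$, and Lemma~\ref{lem:graph}(ii) gives
\[
K(t)\le\nu_Wk(t)+O(1).
\]
Under (R1), \eqref{eq:sup} implies $k(t)=o(t)$ uniformly over realizations. This proves (ii). Under (R1) and (R2), \eqref{eq:klogk} gives $(\frac12-o(1))k(t)\ln k(t)\le\eta t+O(1)$. That is, $k(t)\le(2+o(1))\eta t/\ln t$ almost surely. Together with Step 3, this proves (iii).
\end{proof}

\begin{rem}
In terms of the accuracy $\epsilon$, part (iii) replaces order $\ln(1/\epsilon)$ by
\[
(2\nu_W+o(1))\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}
\]
broadcasts. The packets are longer than the $N$ numbers used in \cite{huo}, and they disclose local gradient information. Their length is fixed, however, so the total number of transmitted reals is also $O(t/\ln t)$. Only the optimal schedule requires knowledge of $\G$. The cyclic schedule needs just $N$ and the indices of the in-neighbors. The constant $C$ and the $o(1)$ terms depend on the game and on $\bb$.
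\end{rem}

\subsection{Analysis of Zeno Behavior}\label{sec:zeno}

\begin{cor}
Under the hypotheses of Theorem~\ref{thm:up}, the inter-event times of each player are at least $\tau$, so Zeno behavior cannot occur. In case (ii), the mean inter-event time $1/\Gamma(t)$ tends to infinity. In case (iii) with an optimal schedule, it is almost surely at least $(1/(4\eta)-o(1))\ln t$.
\end{cor}
\begin{proof}
A player broadcasts only at ticks, and at most once per tick. The other claims follow from Theorem~\ref{thm:up} and $\nu(\G)\le2N-2$.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{thm}\label{thm:low}
Let $\G$ be strongly connected and let $\zeta>0$. There are $p>0$ and a probability distribution on games with the following properties.
\begin{itemize}
\item[(a)] Every game has $\X=\R^N$ and twice continuously differentiable costs. It satisfies Assumptions~\ref{as:lip} and~\ref{as:mon} with $L=3/2$ and $\mu=1/2$.
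\item[(b)] Fix an oracle algorithm and $\eta>0$. For almost every game from the distribution, almost every $\bb$ and almost every seed, the conditions $\|\bx(t)-\bx^*\|=O(e^{-\eta t})$ and $Q(t)=O(t^{1+p/2})$ imply
\[
\liminf_{t\to\infty}\frac{K(t)\ln t}{t}\ge(2\nu(\G)-\zeta)\,\eta .
\]
\end{itemize}
If instead $p>0$ is prescribed arbitrarily, the same holds with a positive constant depending on $\G$ and $p$ in place of $2\nu(\G)-\zeta$.
\end{thm}

The proof hides a pointer-chasing problem \cite{nw} in an aggregative game. Each scale contains a pointer to the next scale, and every player holds a share of that pointer.

\begin{proof}
Fix an integer $B\ge1$ and numbers $0<\varepsilon<1/2$ and $p>0$. Put
\[
R=\lfloor B/\nu(\G)+c_\G\rfloor+1,\qquad\gamma=\tfrac12+4\varepsilon+N(B+1)p .
\]
We prove (b) with the constant $B/(R\gamma)$, which gives the last claim. Since $B/R\to\nu(\G)$ as $B\to\infty$, taking $B$ large and then $\varepsilon$ and $p$ small gives the first.

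\emph{Step 1: The games.}
Let $\delta_k=k^{-1/2-\varepsilon}$ and $a_n=2^{-n\varepsilon/2}$. Choose $k_0=2^{n_0}\ge64N^2$ so large that
\begin{equation}\label{eq:n0}
\sum_{n\ge n_0}(a_n+\pi\delta_{2^n})\le\frac1{2N},\qquad 2\pi^2\delta_{2^n}\le\frac{a_n}2\quad(n\ge n_0).
\end{equation}
Put $d_{k_0}=1$ and $d_{k+1}=d_k/\lceil k^\gamma\rceil$. The \emph{cells} of depth $k\ge k_0$ are the intervals $[md_k,(m+1)d_k)$, $m\in\mathbb Z$. They are nested. For every player $j$ and cell $v$, let $\theta_{j,v}$ be independent and uniform on $[-1,1]$.

We define layers $g_{j,k}:\R\to\R$ recursively in $k$. Let $2^n\le k<2^{n+1}$; these depths form \emph{block} $n$. A cell $v$ of depth $k$ is \emph{active for $j$} if
\[
\sup_{s\in v}\Big|\sum_{l=2^n}^{k-1}g_{j,l}'(s)\Big|\le a_n .
\]
On such a cell put $g_{j,k}(s)=\delta_kd_k\theta_{j,v}\sin^2(\pi s/d_k)$. On the other cells put $g_{j,k}=0$. Each layer is continuously differentiable, with $|g_{j,k}'|\le\pi\delta_k$.

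By the activity rule, every partial sum of derivatives within block $n$ is bounded by $a_n+\pi\delta_{2^n}$. Hence $g_j=\sum_kg_{j,k}$ is continuously differentiable and can be differentiated termwise. By \eqref{eq:n0}, $g_j$ and all its partial sums have derivatives bounded by $1/(2N)$. Define
\[
f_j(\bx)=\tfrac12x_j^2-\int_0^{\one^T\bx}g_j(s)\,ds,\qquad F_j(\bx)=x_j-g_j(\one^T\bx).
\]
The map $F$ differs from the identity by a $\frac12$-Lipschitz map, which proves (a).

We say that a query at $\bx$ \emph{falls in} $v$ if $\one^T\bx\in v$. The activity of a cell depends only on the coefficients of its ancestors. So $\theta_{j,v}$ affects only the answers to queries of player $j$ that fall in $v$.

\emph{Step 2: The pointers.}
Let $G=\sum_jg_j$. The aggregate $s^*=\one^T\bx^*$ is the zero of $\varphi(s)=s-G(s)+\one^T\bb$. Let $\varphi_k$ be the same function with only the layers of depth less than $k$, and let $s_k$ be its zero. All these functions have derivatives in $[\frac12,\frac32]$.

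Let $v_k$ be the cell of depth $k$ that contains $s^*$. Since $\varphi=\varphi_k$ at the endpoints of the cells of depth $k$, we have $s_k\in v_k$. Thus, for fixed $\bb$, the cell $v_k$ is determined by the layers of depth less than $k$. The layers of depth at least $k$ contribute at most $2N\delta_kd_k$ to $|G|$, and $k\ge64N^2$. Therefore
\begin{equation}\label{eq:move}
|s^*-s_k|,\ |s_{k+1}-s_k|\le4N\delta_kd_k\le\tfrac12k^{-\varepsilon}d_k .
\end{equation}

Call depth $k$ \emph{good} if $v_k$ is active for all players and $s_k$ is at distance at least $k^{-\varepsilon}d_k$ from the endpoints of $v_k$. This event is also determined by the layers of depth less than $k$.

Fix $\bb$, the seed, a player $j$ and a depth $k$. For each cell $v$ of depth $k$, let $\sigma_v$ be a real random variable that does not depend on $\theta_{j,v}$. We claim that
\begin{equation}\label{eq:anti}
P\big(k\text{ is good and }\sigma_{v_k}\in v_{k+1}\big)\le k^{1/2+3\varepsilon-\gamma}.
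\end{equation}
To see this, fix $v$ and all coefficients except $\theta_{j,v}$, and suppose that $v_k=v$ and $k$ is good. Let two values $\theta,\theta'$ of $\theta_{j,v}$ give zeros $s,s'$ of $\varphi_{k+1}$ in the same cell of depth $k+1$. By \eqref{eq:move}, $\sin^2(\pi s/d_k)\ge k^{-2\varepsilon}$. Evaluating at $s$ the function $\varphi_{k+1}$ that belongs to $\theta'$ gives
\[
|\theta-\theta'|\,\delta_kd_kk^{-2\varepsilon}\le\tfrac32|s-s'|\le\tfrac32d_kk^{-\gamma}.
\]
So each cell of depth $k+1$ equals $v_{k+1}$ with conditional probability at most $k^{1/2+3\varepsilon-\gamma}$. Averaging and summing over $v$ proves \eqref{eq:anti}.

\emph{Step 3: Almost all depths are good.}
Fix a point $s$, a player $j$ and a block $n$. Suppose that some cell containing $s$ in this block is inactive for $j$, and let $k$ be the first such depth. On that cell, $\sum_{l=2^n}^{k-1}g'_{j,l}$ oscillates by at most
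\[
\sum_{l=2^n}^{k-1}2\pi^2\delta_l\,d_k/d_l\le2\pi^2\delta_{2^n}\le a_n/2 .
\]
Its absolute value at $s$ therefore exceeds $a_n/2$. This value is a partial sum of the independent centered variables $\pi\delta_l\theta_{j,v_l(s)}\sin(2\pi s/d_l)$, where $v_l(s)$ is the cell of depth $l$ containing $s$. By Kolmogorov's maximal inequality, the event has probability at most
\[
4\pi^2\,2^n\delta_{2^n}^2/a_n^2=4\pi^2\,2^{-n\varepsilon}.
\]
By the Borel--Cantelli lemma and Fubini's theorem, for almost every game and almost every $s$, all sufficiently deep cells containing $s$ are active for all players.

The points within $2k^{-\varepsilon}d_k$ of an endpoint of depth $k$ occupy a fraction at most $4k^{-\varepsilon}$ of each unit cell. Since $\sum_kk^{-1-\varepsilon}<\infty$, almost every $s$ is such a point only for a sparse set of $k$. Likewise, almost every $s$ is at distance at least $d_k/k^2$ from these endpoints for all large $k$.

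We have $\one^T\bb=G(s^*)-s^*$, and Lipschitz maps on $\R$ preserve null sets. So for almost every game and almost every $\bb$, the point $s^*$ has all these properties. By \eqref{eq:move}, the depths that are not good then form a sparse set, and
\begin{equation}\label{eq:dist}
\operatorname{dist}(s^*,\partial v_k)\ge d_k/k^2\quad\text{for all large }k .
\end{equation}

\emph{Step 4: Descending $R$ depths usually costs more than $B$ broadcasts.}
Fix $\bb$ and the seed, and number the operations in order. Let $\iota_k$ be the index of the first query, by any player, that falls in $v_k$, with $\iota_k=\infty$ if there is none. \emph{Window} $k$ consists of the operations with indices in $[\iota_k,\iota_{k+R})$. Let $D_k$ be the event that $\iota_{k+R}<\infty$, the depths $k,\dots,k+R-1$ are good, and window $k$ has at most $B$ broadcasts and at most $k^p$ queries. We show that
\begin{equation}\label{eq:Dk}
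P(D_k)\le Ck^{-\varepsilon}.
\end{equation}

Start the label process of Section~\ref{sec:pre} afresh just before operation $\iota_k$, and drive it by the actual broadcasts. Call a query from index $\iota_k$ on \emph{early} if it falls in $v_{k+\ell_i+1}$, where $\ell_i$ is the current level of the querying player. On $D_k$, Lemma~\ref{lem:graph}(i) keeps all levels below $R$ up to operation $\iota_{k+R}$. That operation is therefore early.

Consider the first early query. It is made by a player $i$ at a level $\ell<R$. Let $j\ne i$ be the least player with $(j,\ell)\notin H_i$, and put $v=v_{k+\ell}$. The \emph{causal past} of this query consists of the earlier operations of $i$ and of all operations linked to it by a chain of broadcasts.

No query of $j$ in the causal past falls in $v$. Indeed, queries before $\iota_k$ miss $v_k\supseteq v$. A later query of $j$ that falls in $v$ and is not early is made with $\ell_j\ge\ell$. Player $j$ then holds $(j,\ell)$, and any chain of broadcasts from that query to $i$ would deliver this label.

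The \emph{pattern} of the first early query lists three items for the operations from $\iota_k$ up to it: the word of broadcasts, the number of queries of each player in each gap of that word, and the player $i$. On $D_k$ there are at most $Ck^{N(B+1)p}$ patterns. A pattern determines $\ell$, $j$, and which of its operations lie in the causal past.

For a fixed pattern and each cell $v$ of depth $k+\ell$, define $\sigma_v$ as follows. Replace $\theta_{j,v}$ by $0$. Run the algorithm until just before its first query that falls in the cell of depth $k$ containing $v$. Then carry out only those operations that the pattern places in the causal past, in the order of the pattern. Compute the time and content of each by the player's own rule. Let $\sigma_v$ be the aggregate $\one^T\bx$ of the final query, or $0$ if the procedure fails.

By construction, $\sigma_v$ does not depend on $\theta_{j,v}$. Suppose that $D_k$ occurs with this pattern and $v=v_{k+\ell}$. No answer in the causal past is affected by $\theta_{j,v}$. By induction along the causal past, the procedure reproduces the actual first early query. Hence $\sigma_v\in v_{k+\ell+1}$, and depth $k+\ell$ is good. By \eqref{eq:anti}, this has probability at most $k^{1/2+3\varepsilon-\gamma}=k^{-\varepsilon-N(B+1)p}$. Summing over the patterns proves \eqref{eq:Dk}.

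\emph{Step 5: Accuracy forces the descent.}
Put $t_k=\eta^{-1}\ln(k^3/d_{k+1})$, so that $t_k\sim\gamma k\ln k/\eta$. Let $D_k'$ be the event that depth $k$ is good, no query falls in $v_k$ by time $t_k$, and $\one^T\bx(t_k)\in v_{k+1}$. On $D'_k$, the execution up to time $t_k$ is unchanged when $\theta_{1,v_k}$ is replaced by $0$. So \eqref{eq:anti} gives $P(D_k')\le k^{-\varepsilon}$.

It follows that $\sum_kk^{-1}P(D_k\cup D'_k)<\infty$. Almost surely, the events $D_k$ and $D_k'$ thus occur only for a sparse set of $k$. By Fubini's theorem, this and the conclusions of Step 3 hold together for almost every game, $\bb$ and seed. Fix such a triple, and assume the two conditions in (b).

We have $|\one^T\bx(t_k)-s^*|\le Cd_{k+1}/k^3$. By \eqref{eq:dist}, $\one^T\bx(t_k)\in v_{k+1}$ for all large $k$. Hence, for all $k$ outside a sparse set, operation $\iota_k$ occurs by time $t_k$. Given a large $t$, let $n$ be the largest such $k$ with $t_k\le t$. Then $n\sim\eta t/(\gamma\ln t)$, and all windows $k\le n-R$ are complete by time $t$.

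Each operation belongs to at most $R$ windows. The number of these windows that have more than $k^p$ queries is therefore at most
\[
n^{3/4}+RQ(t)\,n^{-3p/4}\le n^{3/4}+n^{1-p/4+o(1)}=o(n).
\]
Only $o(n)$ of them involve a depth that is not good, and $D_k$ occurs for only $o(n)$ of them. Each remaining window has more than $B$ broadcasts. Thus
\[
K(t)\ge\frac BR\,(n-o(n))=\Big(\frac B{R\gamma}-o(1)\Big)\frac{\eta t}{\ln t}. \qedhere
\]
\end{proof}

\begin{rem}
Consider oracle algorithms with $Q(t)\le t^{1+o(1)}$ that attain the rate $\eta$ for almost every $\bb$ in every game with $\mu=1/2$ and $L=3/2$. By Theorems~\ref{thm:up} and~\ref{thm:low}, the best coefficient of $\eta t/\ln t$ that they can guarantee for almost every $\bb$ is exactly $2\nu(\G)$. The value is the same for Lipschitz pseudo-gradients and for the smoother class of \cite{huo}. Since Theorem~\ref{thm:up} also allows constant $\xi_i$, randomizing the trigger does not change this coefficient.
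\end{rem}

\section{An Illustrative Example}\label{sec:ex}

In the spectrum access game of \cite{huo}, five sensor networks choose $x_i\in[0,16]$. Network $i$ pays $\omega_ix_i\one^T\bx+b_ix_i$, where $\omega=(1.1,1.2,1.3,1.4,1.5)^T$. The coefficient $b_i$ is a fixed price minus a revenue that depends on the signal-to-noise ratio. Add any convex congestion charge $\Phi_i(\one^T\bx)$ whose derivative is $0.1$-Lipschitz. The costs then need not be twice differentiable.

The linear part of $F$ has the matrix $\operatorname{diag}(\omega)(I+\one\one^T)$, whose norm is at most $9$. The eigenvalues of its symmetric part are at least $1.1+(6.5-\sqrt{42.75})/2>1$. The charges add a $0.5$-Lipschitz map. So Assumptions~\ref{as:lip} and~\ref{as:mon} hold with $L=9.5$ and $\mu=0.5$, and $\alpha=0.01$ is admissible.

On a directed ring, $\nu(\G)=4$, attained by broadcasting in the order of the ring. Suppose that $\bb$ is drawn from any distribution with a density. Then, with probability one, the algorithm converges at the prescribed rate $\eta$ and uses at most $(8+o(1))\eta t/\ln t$ broadcasts, for any minimum inter-event time $\tau$. This is an asymptotic guarantee, and we report no simulations.

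\section{Conclusion and Future Work}\label{sec:con}

In a strongly monotone Lipschitz game, and for almost every vector of linear cost coefficients, exponential convergence at any prescribed rate $\eta$ needs at most $(2\nu(\G)+o(1))\eta t/\ln t$ broadcasts. No oracle algorithm with a near-linear evaluation budget can guarantee a smaller constant. This answers, asymptotically and in the almost-everywhere sense, the question raised in \cite{huo} about the trade-off between communication and convergence.

For the exceptional coefficients, we have proved exponential convergence, and $K(t)=o(t)$ when $F$ is differentiable at the NE, but not the $t/\ln t$ bound. Finite-time estimates and the optimal constant for packets of only $N$ numbers remain to be studied.

\end{document}
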